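# Number of retrieval states of diluted neural networks at finite temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlap map of an extremely-diluted neural network is determined by its distribution of stabilities. We ask how many stable fixed points the map can have above a fixed tolerance parameter $0<m<1$. The supremum over all distributions is infinite at zero temperature, finite at every $T>0$, and asymptotic to $(1-m^2)/(m^2T^2)$ as $T\to0$. Behind this lies a sum rule. On any compact subinterval of $(0,1)$ the stable overlaps satisfy $\sum M^2/(1-M^2)\le(1+o(1))/T^2$, and at low temperatures every list of overlaps in that interval with sum at most $(1-\epsilon)/T^2$ can be made stable. Saturation of the rule forces the small stabilities to be quantized in units of $\pi T/\sqrt2$. We also obtain the least possible drift of the overlap on such an interval, to logarithmic accuracy as $T\to0$. Finally we take unbiased random patterns and couplings without dominant entries, and let the size diverge before the connectivity. Every pattern can then be given a number of retrieval states in the interval that diverges as $T\to0$ if the storage ratio is below $\alpha_*\approx0.59$, but not if it is above.

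## I. Introduction

Much of what is known about retrieval in neural networks with optimized couplings [1] has been learned from the extremely-diluted model, whose dynamics was solved by Derrida, Gardner and Zippelius [2]. There the overlap with a stored pattern evolves by a one-dimensional map, which depends on the couplings only through the distribution of stabilities [3]. This map has been used to study basins of attraction [4], retrieval in the presence of noise [5], and training adapted to the noise [6]. These studies concern particular families of distributions, for which few attractors coexist.

Shim, Kim and Choi [7] defined the optimal storage capacity at temperature $T$ by requiring a stable fixed point above a tolerance parameter $m$. Their calculation ranges over all distributions and contains the *number* of such fixed points. They assumed that this number has a bound $\mathcal N_0$ independent of the system size, and argued from the monotonicity of the single-neuron response that it is small in practice. To our knowledge the value of $\mathcal N_0$ has not been investigated.

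In this paper we show that $\mathcal N_0$ is infinite at $T=0$ and finite for $T>0$, and that for fixed $0<m<1$
$$\mathcal N_0(m,T)\sim\frac{1-m^2}{m^2T^2}\qquad(T\to0).\tag{1}$$
The divergence originates in a single distribution for which the zero-temperature map is the identity, so that the overlap is an analog memory of the quality of the cue. Line attractors of this kind are familiar in other networks [8]. We determine how much of this one can survive thermal noise, and up to what storage ratio. The main tools are Blaschke products, used as in Müntz approximation theory [9], and an extremal function of Beurling and Vaaler [10].

Section II defines the problem, treats zero temperature and shows that $\mathcal N_0$ is finite for $T>0$. In Sec. III we derive a sum rule for the stable overlaps. Section IV establishes its converse, which gives Eq. (1) and the optimal drift. The storage capacity is obtained in Sec. V, and Sec. VI contains a short discussion.

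## II. Retrieval states at finite temperatures

Each of $N$ neurons has $C$ inputs, with couplings normalized by $\sum_jJ_{ij}^2=C$. The neurons are updated in parallel, the new state $s_i=\pm1$ having mean $\tanh(\beta\sum_jJ_{ij}s_j/\sqrt C)$ with $\beta=1/T$. The stabilities of pattern $\mu$ are $h_i^\mu=\xi_i^\mu\sum_jJ_{ij}\xi_j^\mu/\sqrt C$. If $\rho$ is their distribution over the sites, the map of Ref. [7] is
$$F_\rho(x)=\int\rho(dh)\int Dz\,\tanh[\beta(\sqrt{1-x^2}\,z+hx)],\tag{2}$$
where $Dz$ is the standard Gaussian measure. At $T=0$ the tanh becomes a sign.

A *retrieval state* is a point $M\in(0,1)$ with $F_\rho(M)=M$ and $|F_\rho'(M)|<1$. We define $\mathcal N_0(m,T)$ as the supremum, over all probability measures $\rho$ on $\mathbb R$, of the number of retrieval states in $(m,1)$. Retrieval states persist under small weak perturbations of $\rho$, so finite empirical distributions give the same supremum.

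Throughout we fix $0<a<b<1$ and write
$$w=x^{-2}-1,\qquad v=1+w,\qquad A=b^{-2}-1,\qquad B=a^{-2}-1 .$$

We first separate the thermal noise from the map. Let $V=\sum_{j\ge1}\mathcal E_j/(2j^2)$, with $\mathcal E_j$ independent exponential variables of mean one, and put
$$L(t)=\mathrm E\,e^{-tV}=\prod_{j\ge1}(1+t/2j^2)^{-1}.$$
Since $L(k^2/2)$ is the characteristic function of the density $\frac12\mathrm{sech}^2y$, we have the known representation $\tanh y=\mathrm E\,\mathrm{erf}(y/\sqrt{2V})$ [11]. For a finite signed measure $\nu$ define
$$\Phi_\nu(w)=\int\mathrm{erf}\Big(\frac h{\sqrt{2w}}\Big)\nu(dh),\qquad(\mathcal KU)(w)=\mathrm E\,U\big(w+T^2V(1+w)\big).$$
Then $F_\rho(x)=\mathcal K\Phi_\rho(w)$, and $\mathcal K$ acts by the dilation $v\to v(1+T^2V)$. We shall also use
$$\mathrm{erf}\Big(\frac h{\sqrt{2w}}\Big)=\frac2\pi\int_0^\infty e^{-wk^2/2}\,\frac{\sin kh}k\,dk\qquad(\mathrm{Re}\,w>0).\tag{3}$$

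For $|\arg\zeta|\le\pi/4$ one has $|1-\mathrm{erf}\,\zeta|\le|e^{-\zeta^2}|\le1$. Hence
$$G(w)\equiv F_\rho(x)-x$$
is analytic and bounded by 3 in $\mathrm{Re}\,w>0$. For $T>0$ it is continuous up to the imaginary axis.

Now consider the Rayleigh distribution $\rho_R(dh)=he^{-h^2/2}dh$ on $h>0$. Integration by parts gives $\Phi_{\rho_R}=v^{-1/2}=x$, and therefore
$$F_{\rho_R}(x)=\lambda x,\qquad\lambda=\mathrm E(1+T^2V)^{-1/2}=1-\frac{\pi^2T^2}{24}+O(T^4).\tag{4}$$
At $T=0$ every overlap is a fixed point.

Any finite set of these fixed points can be made stable. For distinct $w_i>0$, the functions $1$, $\mathrm{erf}(h/\sqrt{2w_i})$ and $he^{-h^2/2w_i}$ are linearly independent on $1\le h\le2$. So there is a bounded density $q$ on that interval with zero mass, $\Phi_q(w_i)=0$ and $\Phi_q'(w_i)>0$. Adding a small positive multiple of $q$ to $\rho_R$ makes each $w_i$ a retrieval state. *Thus $\mathcal N_0(m,0)=\infty$.*

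There is no other way to obtain many states:

**(A)** *If $T_k\to T\in[0,\infty)$ and the number of fixed points of $F_{\rho_k}$ in $[a,b]$ at temperature $T_k$ diverges, then $T=0$ and $\rho_k\to\rho_R$ weakly.*

To see this, let $\rho$ be a subsequential limit on $[-\infty,\infty]$. By the theorems of Vitali and Hurwitz the limiting $G$ vanishes identically. If $T>0$, letting $x\to1$ gives $\rho=\delta_{+\infty}$, for which $F_\rho\equiv1$, a contradiction. If $T=0$, we differentiate Eq. (3) in $w$ and use uniqueness of the Laplace transform. The part of $\rho$ on $\mathbb R$ then has the same sine transform as $\rho_R$, so $\rho(dh)-\rho(-dh)=\rho_R(dh)$ for $h>0$. As $\rho_R$ has mass one, $\rho=\rho_R$.

It remains to control the neighborhood of $x=1$. Put $g(Y)=\tanh\beta Y$ and $Y=\sqrt{1-x^2}\,z+hx$. Gaussian integration by parts gives $xF_\rho'(x)=\mathrm E[Yg'(Y)-g''(Y)]$. Since $Yg'\le\sqrt{2(1-g)}$ and $|g''|\le4\beta^2(1-g)$, every fixed point satisfies
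$$xF_\rho'(x)\le\sqrt{2(1-x)}+4\beta^2(1-x).$$
If $1-x\le\min(1,T^2)/20$, this gives $F_\rho'(x)<1$. Two consecutive zeros of $F_\rho(x)-x$ cannot both have negative slope, and so:

**(B)** *For $T>0$, at most one fixed point has $1-x\le\min(1,T^2)/20$.*

Together, (A) and (B) show that *$\mathcal N_0(m,T)$ is finite for all $0<m<1$ and $T>0$.*

## III. Sum rule for the retrieval states

By Eq. (4), $G=\mathcal K\Phi_\nu$ with $\nu=\rho-\rho_R/\lambda$. Many fixed points force $\rho$ to imitate $\rho_R/\lambda$, which has too much mass to be a probability measure. We now find how far the imitation can go.

Consider a sequence $T\to0$, with $\rho$ depending on $T$, such that for a fixed $\tau>0$
$$|G(T^2z)|\le3e^{-\tau\,\mathrm{Re}\,z}\qquad\text{for }|z|=T^{-1/2},\ \mathrm{Re}\,z\ge0.\tag{5}$$
We shall prove that $\tau\le4$.

Call $\phi$ a *test function* if it is odd and $\phi'$ is a Schwartz function with Fourier transform supported in $|k|\le\sqrt{2\tau}$. A smooth even function of $k$ is a smooth function of $k^2$. The test functions are therefore exactly
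$$\phi_u(y)=\frac2\pi\int_0^\infty u(k^2/2)\,\frac{\sin ky}k\,dk,$$
with $u$ smooth on $[0,\infty)$ and zero on $[\tau,\infty)$. Write $[u]=\int\phi_u(h/T)\,\nu(dh)$. Integration by parts and boundedness of the sine integral give
$$|[u]|\le c\int_0^\infty|u'(t)|\,dt.\tag{6}$$

Extend $u$ smoothly to $\mathbb R$ with compact support, and put $\hat u(z)=\int u(t)e^{tz}dt$. For every $j$ we have $|\hat u(z)|\le c_j|z|^{-j}e^{\tau\mathrm{Re}\,z}$ in the right half-plane. Consider
$$I=\frac1{2\pi i}\int_{\mathrm{Re}\,z=1}\hat u(z)\,G(T^2z)\,dz .$$
Let $\Gamma$ be the imaginary axis with the segment $|z|<T^{-1/2}$ replaced by the right semicircle. Moving the contour to $\Gamma$ and using Eq. (5), we find $I=O(T^j)$ for every $j$.

On the other hand, Eq. (3) and Fourier inversion give $I=[\tilde u]$, where
$$\tilde u(t)=\mathrm E\big[e^{-tV}u\big((1+T^2V)t\big)\big]=Lu-T^2tL'u'+O(T^4).$$
The remainder is measured in $C^1[0,\tau]$ and vanishes beyond $\tau$. By Eq. (6),
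$$[Lu]=T^2[tL'u']+O(T^4).$$
Since $L$ is smooth and positive, this shows that $[u]=O(T^2)$ for every admissible $u$. Inserting that bound on the right gives $[u]=O(T^4)$.

Introduce the rescaled measure $\hat\rho_T(dy)=T^{-2}\rho(T\,dy)$. With Eq. (4), the estimate $[u]=O(T^4)$ yields, for every test function,
$$\int(1-\phi)\,d\hat\rho_T\to\int_0^\infty(1-\phi)\,y\,dy-\frac{\pi^2}{24}\qquad\text{if }\phi(\infty)=1,\tag{7a}$$
$$\int\phi\,d\hat\rho_T\to\int_0^\infty\phi\,y\,dy\qquad\text{if }\phi(\infty)=0.\tag{7b}$$

To choose $\phi$ we use Vaaler's function [10],
$$H(y)=\frac{\sin^2\pi y}{\pi^2}\Big[\frac2y+\sum_{j\ne0}\frac{\mathrm{sign}\,j}{(y-j)^2}\Big],$$
which is odd and entire of exponential type $2\pi$. For $y>0$,
$$1-H(y)=\frac{\sin^2\pi y}{\pi^2}\int_0^\infty e^{-yt}\Big(t\coth\frac t2-2\Big)dt .$$
The bracket is positive and at most $\min(t,t^2/6)$. Hence $|H|\le1$ on $\mathbb R$, $H=1$ only at the positive integers, and $1-H=O(y^{-3})$ as $y\to\infty$. Expanding coth in partial fractions gives
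$$\int_0^\infty(1-H)\,y\,dy=\frac1{2\pi^2}\sum_{j\ge1}\frac{2j+1}{j(j+1)^2}=\frac1{12}.$$

Fix an even Schwartz function $\chi$ with $0\le\chi\le1=\chi(0)$ and Fourier transform supported in $[-1,1]$. Let $\phi_0(y)=\int_0^y\chi\big/\int_0^\infty\chi$, so that $|\phi_0|<1$. For $d>2\pi/\sqrt{2\tau}$ and small $\delta>0$,
$$\phi(y)=\chi(\delta y)H(y/d)+[1-\chi(\delta y)]\,\phi_0(y/d)\tag{8}$$
is a test function with $\phi\le1$ and $\phi(\infty)=1$. The left side of Eq. (7a) is then nonnegative, while the right side tends to $d^2/12-\pi^2/24$ as $\delta\to0$. Thus $d\ge d_0\equiv\pi/\sqrt2$, which proves $\tau\le4$.

Now let $w_i>0$ be zeros of $G$, repeated at most according to multiplicity. The maximum principle gives
$$|G(w)|\le3\prod_i\Big|\frac{w-w_i}{w+w_i}\Big|\le3\exp\Big[-2\,\mathrm{Re}\,w\sum_i\frac{w_i}{(w_i+|w|)^2}\Big].\tag{9}$$
Comparing with Eq. (5), we obtain, uniformly in $\rho$,
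$$\sum_i\frac{w_i}{(w_i+T^{3/2})^2}\le\frac{2+o(1)}{T^2}.\tag{10}$$

Between two consecutive retrieval states lies another fixed point, whose value of $1/w$ exceeds that of the lower state. Since $1/w=x^2/(1-x^2)$, we arrive at the sum rule. *As $T\to0$, uniformly in $\rho$, the retrieval states $M_i$ in $[a,b]$ satisfy*
$$\sum_i\frac{M_i^2}{1-M_i^2}\le\frac{1+o(1)}{T^2}.\tag{11}$$

Equation (10) also gives the upper bound in Eq. (1). By (B), all fixed points in $(m,1)$ but one have $T^2/10\le w_i\le m^{-2}-1$. The summand in Eq. (10) is unimodal in $w_i$, and for small $T$ its minimum on this range is at the right end, where it tends to $m^2/(1-m^2)$. At most every second fixed point is stable.

Suppose finally that a sequence of distributions saturates Eq. (11). Then Eq. (5) eventually holds for each $\tau<4$. By Eq. (7a) with $\phi=\phi_0$, the mass of $\hat\rho_T$ is bounded on every half-line $(-\infty,y]$. Let $\hat\rho$ be a vague limit point. The function (8) satisfies $1-\phi\ge\chi(\delta y)[1-H(y/d)]$. Letting $\delta\to0$ and $d\downarrow d_0$ in Eq. (7a), Fatou's lemma gives $\int[1-H(y/d_0)]\,d\hat\rho=0$. So $\hat\rho$ is carried by the points $jd_0$, $j\ge1$.

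For the weights we apply Eq. (7b) to
$$\phi(y)=\chi(\delta y)\,[S(y/d_0-j)-S(y/d_0+j)],\qquad S(y)=\frac{\sin\pi y}{\pi y}.$$
We may pass to the limit $\hat\rho$, because Eq. (7b) for $y\chi(\delta y)$ shows that $\int|y|\chi(\delta y)\,d\hat\rho_T$ is bounded. Poisson summation gives $\int_0^\infty\phi\,y\,dy=jd_0^2\,\chi(\delta jd_0)$, and hence $\hat\rho\{jd_0\}=jd_0^2$. *Whenever the sum rule is saturated as $T\to0$, the small stabilities are therefore quantized:*
$$T^{-2}\rho(T\,dy)\to\frac{\pi^2}2\sum_{j\ge1}j\,\delta_{j\pi/\sqrt2}\quad\text{vaguely.}\tag{12}$$

## IV. Maps with prescribed retrieval states

Fix $0<\epsilon<1$. Let $w_1,\dots,w_n\in[A,B]$ be nodes, not necessarily distinct, with
$$T^2\sum_i1/w_i\le2-\epsilon.\tag{13}$$
In particular $n\le2B/T^2$. We shall construct $\rho$ for which $G$ vanishes at the nodes. Agreement at the nodes is always understood with multiplicity. Constants are independent of $T$ and of the nodes, and $T$ is small in terms of $A$, $B$ and $\epsilon$.

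The first step is an interpolation scheme of polynomial cost. Consider functions $Q$ that are analytic in the right half-plane, continuous on its closure and real on the real axis, with finite norm $\|Q\|=\sup_{\mathrm{Re}\,w\ge0}|v|^5|Q(w)|$.

**(C)** *For each such $Q$ there is a real density $q$ on $h>0$ such that $\mathcal K\Phi_q$ agrees with $Q$ at the nodes and $\int(1+h^2)|q|\,dh\le cT^{-7}\|Q\|$.*

The Takenaka–Malmquist functions
$$e_k(w)=\frac{\sqrt{w_k/\pi}}{w+w_k}\prod_{i<k}\frac{w-w_i}{w+w_i}\qquad(1\le k\le n)$$
are orthonormal on the imaginary axis. Their orthogonal complement in the Hardy space $H^2$ consists of the functions vanishing at the nodes. Hence
$$W=\Pi Q\equiv v^{-4}\sum_k\langle v^4Q,e_k\rangle\,e_k$$
agrees with $Q$ at the nodes. In the region $\mathrm{Re}\,w\ge-3T^2|v|$ we have $|w+w_k|\ge|v|/c$, and each factor in the product has modulus at most $1+cT^2$. Thus $|e_k|\le c/|v|$ there, and the inequalities of Bessel and Cauchy–Schwarz give
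$$|W(w)|\le cT^{-1}\|Q\|\,|v|^{-5}.\tag{14}$$

We next invert $\mathcal K$ approximately. Regard $W$ as a function of $v$, and define
$$U(v)=P(\partial_\zeta)\,W(ve^{T^2\zeta})\big|_{\zeta=0},\qquad P(s)=\prod_{j\ge1}\Big(1-\frac s{2j^2}\Big)=\sum_{j\ge0}\frac{(-\pi^2s/2)^j}{(2j+1)!}.$$
If $\mathrm{Re}\,w\ge-T^2$, then Eq. (14) applies at $ve^{T^2\zeta}$ for all $|\zeta|\le1$. By Cauchy's estimates the series converges, and both $U$ and $T^2v\,dU/dv$ obey the bound (14) in $\mathrm{Re}\,w\ge-T^2$.

For an exponential variable $\mathcal E$ and a bounded function $f$ with bounded derivative, $\mathrm E[f(\gamma\mathcal E)-\gamma f'(\gamma\mathcal E)]=f(0)$. Applying this successively to the factors of $P$ gives
$$\mathrm E\,U(ve^{T^2V})=W(v).$$
The passage to the infinite product is justified because the coefficients of the partial products are dominated by those of $P$.

The operator $\mathcal K$ differs from this average only in that $V$ is replaced by $T^{-2}\ln(1+T^2V)$, which lies within $T^2V^2/2$ of $V$. Therefore
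$$\|W-\mathcal KU\|\le cT\|Q\|\le\tfrac12\|Q\|.$$
We repeat the construction with $W-\mathcal KU$ in place of $Q$ and sum the resulting series. This produces a function, again called $U$, which obeys the bound (14) in $\mathrm{Re}\,w\ge-T^2$ and for which $\mathcal KU$ agrees exactly with $Q$ at the nodes.

Let $u(t)$ be the inverse Laplace transform of $U$ in the variable $w$. It is $C^3$ and vanishes for $t\le0$, and $|u^{(j)}(t)|\le cT^{-1}\|Q\|e^{-T^2t}$ for $j\le3$. Put
$$q(h)=\int_0^\infty k^2u(k^2/2)\sin kh\,dk .$$
Plancherel's theorem, applied to $k|k|u(k^2/2)$ and its third derivative, gives $\|(1+h^3)q\|_2\le cT^{-7}\|Q\|$. Equation (3) gives $\Phi_q=U$. With the Cauchy–Schwarz inequality this proves (C).

The second step removes the excess mass of $\rho_R/\lambda$, in the way suggested by Eq. (12). Choose $\kappa$ with $4-2\epsilon<\kappa^2/2<4$ and set
$$\sigma(y)=2y\,\chi(\delta y)\sum_{j=1}^l\Big(1-\frac jl\Big)\cos j\kappa y .$$
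Positivity of the Fejér kernel gives $\sigma(y)\ge-y\chi(\delta y)$ for $y>0$. Two integrations by parts show that $\int_0^\infty y\chi(\delta y)\cos ky\,dy\to-1/k^2$ as $\delta\to0$. Hence $\int_0^\infty\sigma\to-\pi^2/(3\kappa^2)$ when $\delta\to0$ and then $l\to\infty$. We fix $l$ and $\delta$ so that
$$\int_0^\infty\sigma\,dy<-\frac{\pi^2}{24},\qquad\tau\equiv\frac{(\kappa-\delta)^2}2>4-2\epsilon.\tag{15}$$

Let $q_0(h)=T\sigma(h/T)$ on $h>0$, and $Q_0=\mathcal K\Phi_{q_0}$. By Eq. (3), $T^{-2}\Phi_{q_0}(T^2z)$ is the Laplace transform of a fixed smooth function with compact support in $[\tau,\infty)$. The substitution in $\mathcal K$ increases both $|z|$ and $\mathrm{Re}\,z$, so for every $j$
$$|Q_0(T^2z)|\le c_j(1+|z|)^{-j}e^{-\tau\,\mathrm{Re}\,z}.$$
The coefficients of $\Pi Q_0$ are $-i\int v^4Q_0(w)\,e_k(-w)\,dw$, taken along the imaginary axis. We move $z=w/T^2$ to the contour $\Gamma$. On its semicircle Eqs. (13) and (15) give
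$$|e_k(-w)|\le c\exp\Big[2\,\mathrm{Re}\,w\sum_i\frac{w_i}{(w_i-T^{3/2})^2}\Big]\le ce^{\tau\,\mathrm{Re}\,z}.$$
It follows that $\|\Pi Q_0\|=O(T^j)$ for every $j$.

Take any $Q_1$ with $\|Q_1\|\le T^{11}$, and let $q_1$ be the density that (C) assigns to $Q_1-\Pi Q_0$. For the density
$$q=\lambda^{-1}he^{-h^2/2}+q_0+q_1,$$
the function $\mathcal K\Phi_q-x$ agrees with $Q_1$ at the nodes. The first two terms of $q$ sum to at least $-\frac12h^3\chi(\delta h/T)$, and $\int|q_1|=O(T^4)$. The negative part of $q$ thus has mass $O(T^4)$, and by Eq. (15)
$$\int_0^\infty|q|\,dh=1+T^2\Big(\frac{\pi^2}{24}+\int_0^\infty\sigma\,dy\Big)+O(T^4)<1 .$$

We place the positive part of $q$ on $h>0$, reflect its negative part to $h<0$, and put the remaining mass at $h=0$. Since erf is odd, the resulting probability measure $\rho$ has $\Phi_\rho=\Phi_q$. Its function $G$ agrees with $Q_1$ at the nodes, and
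$$\int(1+h^2)\,|\rho-\rho_R|(dh)=O(T^2).\tag{16}$$

To obtain stable states we list each desired overlap twice among the nodes. For $Q_1$ we take a small multiple of $v^{-5}$ times a polynomial in $1/v$, chosen by Hermite interpolation to vanish with positive derivative at each node. Then $0<F_\rho'<1$ at these points, and we have the converse of the sum rule. *For $T<T_0(a,b,\epsilon)$, any distinct overlaps $M_i\in[a,b]$ with*
$$\sum_i\frac{M_i^2}{1-M_i^2}\le\frac{1-\epsilon}{T^2}\tag{17}$$
*are all retrieval states of one distribution $\rho$ satisfying Eq. (16).* Placing the $M_i$ in $(m,b)$, and letting $b\downarrow m$ and $\epsilon\to0$ after $T\to0$, completes the proof of Eq. (1).

The same estimates determine how closely the map can approach the identity. Let $D(T)=\inf_\rho\max_{a\le x\le b}|F_\rho(x)-x|$. Let $\omega(w)$ be the harmonic measure of the slit $[A,B]$ in the right half-plane. Explicitly,
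$$\omega(w)=\frac1{A\,K(A/B)}\,\mathrm{Re}\int_0^w\frac{ds}{\sqrt{(1-s^2/A^2)(1-s^2/B^2)}},$$
where $K(k)$ is the complete elliptic integral of the first kind with modulus $k$.

If $|G|\le D\le1$ on the slit, the two-constants theorem gives $|G(w)|\le3D^{\omega(w)}$. Near the origin $\omega(w)=[\omega'(0)+O(|w|)]\,\mathrm{Re}\,w$. The bound $\tau\le4$ in Eq. (5) therefore gives $\limsup T^2\ln[1/D(T)]\le4/\omega'(0)$.

For the reverse inequality we distribute the nodes as in Zolotarev's problem [12]. The function $\omega$ is the Green potential $\int\ln|(w+s)/(w-s)|\,\Lambda(ds)$ of a positive measure $\Lambda$ on $[A,B]$, and $\omega'(0)=2\int\Lambda(ds)/s$. For $0<\theta<4/\omega'(0)$, choose nodes with $T^2\sum_i\delta_{w_i}\to\theta\Lambda$. They satisfy Eq. (13) for some $\epsilon$, so the choice $Q_1=0$ makes them zeros of $G$. We truncate the logarithms in the first bound of Eq. (9), let $T\to0$, and remove the truncation by Dini's theorem. This gives $\limsup T^2\ln\max_{[A,B]}|G|\le-\theta$. We finally obtain
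$$D(T)=\exp\Big[-\frac{4A\,K(A/B)+o(1)}{T^2}\Big]\qquad(T\to0).\tag{18}$$

## V. Storage capacity of the extremely-diluted network

So far $\rho$ has been arbitrary. We now ask whether the distributions of Sec. IV can be produced for $p=\lfloor\alpha C\rfloor$ independent unbiased patterns at once. Each neuron chooses its $C$ inputs independently and uniformly among the other neurons, and $N\to\infty$ before $C\to\infty$. The stabilities at site $i$ form the vector $X_iJ_i$, where the $p\times C$ matrix $X_i=(\xi_i^\mu\xi_j^\mu/\sqrt C)$ has independent entries $\pm C^{-1/2}$. We omit the index $i$ when a single site is considered.

Let $R$ be the increasing function that carries the standard Gaussian to $\rho_R$, and define $\alpha_*$ by
$$R(z)=\Big(-2\ln\int_z^\infty Dy\Big)^{1/2},\qquad\alpha_*^{-1}=\int Dz\,[R(z)-z]^2.\tag{19}$$
Thus $\alpha_*^{-1/2}$ is the Wasserstein distance $W_2$ between the two distributions. Numerically $\alpha_*\approx0.59$. We need only $\alpha_*\le2/\pi<1$, which follows by comparing means. Also $0<R'\le1$, since $R'(z)R(z)$ is the mean of a standard Gaussian conditioned to exceed $z$, and Jensen's inequality bounds this mean by $R(z)$.

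Consider first $\alpha<\alpha_*$. For $\frac12<s<1$ put
$$f(y)=R(y/s)-y,\qquad\alpha'=s^2\Big/\!\int Dz\,f(sz)^2 .$$
Then $|f'|\le1$, and we may fix $s$ so close to 1 that $\alpha<\alpha'<1$. Append independent rows to $X$ to form a matrix $\tilde X$ with $\lfloor\alpha'C\rfloor$ rows. Start from an independent Gaussian vector $J^0$ of variance $s^2$ and $y^0=\tilde XJ^0$, and run the iteration of Bolthausen's type [13]
$$J^{k+1}=\tilde X^{\mathsf T}f(y^k)-\alpha'J^k\!\int Dz\,f'(sz),\qquad y^{k+1}=\tilde XJ^{k+1}-f(y^k).$$

We use the state evolution theorem for Lipschitz $f$ and rectangular matrices with independent entries [14]. It states that the empirical laws of $(y^0,\dots,y^k)$ and $(J^0,\dots,J^k)$ converge in $W_2$, as $C\to\infty$, to centered Gaussian laws with
$$\mathrm E\,y^ky^l=\mathrm E\,J^kJ^l,\qquad\mathrm E\,J^{k+1}J^{l+1}=\alpha'\,\mathrm E\,f(y^k)f(y^l),\qquad\mathrm E\,J^0J^{k+1}=0 .$$
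The covariance matrices are nonsingular, by induction, because $f$ is not constant.

Here all variances equal $s^2$, and $\mathrm E(y^{k+1}-y^k)^2\le\alpha'\,\mathrm E(y^k-y^{k-1})^2$. Since
$$\tilde XJ^{k+1}=R(y^k/s)+y^{k+1}-y^k,$$
the stabilities are arbitrarily close to $\rho_R$ in $W_2$ for large $k$. By exchangeability of the rows, so are those of the original $p$ patterns. The norm of $X$ is bounded with probability tending to one, so this remains true after the entries of $J^{k+1}$ are truncated at a large constant. Call the truncated vector $J$.

The stabilities can now be adjusted exactly. Let $\rho$ be close to $\rho_R$ in $W_2$. Draw $p$ independent samples from $\rho$ and arrange them into a vector $h$ ordered like $XJ$, breaking ties at random. The entries of $h$ are again independent with law $\rho$, and $|h-XJ|/\sqrt C$ is small.

For $\alpha<1$ there is $c>0$ such that, with probability tending to one, $\|X^{\mathsf T}y\|_1\ge c\sqrt C\,|y|$ for all $y$ [15]. By duality, $XJ'=h-XJ$ has a solution with $\max_j|J'_j|\le|h-XJ|/(c\sqrt C)$. Because $s<1$, we can arrange that $|J+J'|^2<C$. We restore the normalization by adding a multiple of a uniformly random direction in $\ker X$, which changes the entries by $O(\sqrt{\ln C})$ with probability tending to one. On the exceptional event, whose probability vanishes as $C\to\infty$, we set all couplings equal to 1.

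We apply this rule at every site, with independent auxiliary randomness. Two typical sites have independent matrices, so in the stated limit every pattern has stability distribution $\rho$.

The dynamics of this network follows the map (2). Start from pattern $\mu$ with each bit flipped independently with probability $(1-x_0)/2$. As $N\to\infty$, the ancestors of a neuron up to any fixed depth form a tree, on which the matrices $X_i$ are independent. At time $t$ the variables $\xi_j^\mu s_j$ at the inputs of $i$ are therefore independent of each other and of $(X_i,J_i)$, with a common mean $x_t$. Two typical neurons have disjoint trees, so $x_t$ is also the limiting overlap. For $T>0$ the central limit theorem gives $x_{t+1}=F_\rho(x_t)+o(1)$ as $C\to\infty$, uniformly in $x_t$. A small interval around a retrieval state is mapped into its own interior, and so for large $C$ it is never left.

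By Eq. (16), the distributions of Sec. IV tend to $\rho_R$ in $W_2$. *Hence, for $\alpha<\alpha_*$ and sufficiently small $T>0$, any overlaps in $[a,b]$ satisfying Eq. (17) are realized as retrieval states of all patterns simultaneously, in the limit $N\to\infty$ followed by $C\to\infty$, by couplings with $|J_{ij}|\le\ln C$.*

Now let $\alpha>\alpha_*$. We restrict the couplings by $|J_{ij}|\le\eta\sqrt C$ with $\eta$ small; a condition of this kind already underlies the Gaussian form of Eq. (2). The argument is the Wasserstein bound of Montanari and Zhou [16], transferred to binary patterns.

The distributions within $W_2$-distance $\alpha^{-1/2}$ of the standard Gaussian form a convex, weakly compact set $\mathcal W$ that does not contain $\rho_R$. So there are a smooth $g$ of compact support and numbers $g_0$ and $\gamma>0$ with
$$\int g\,d\rho\le g_0\quad(\rho\in\mathcal W),\qquad\int g\,d\rho_R>g_0+3\gamma .$$
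Let $Y(X)$ be the maximum of $p^{-1}\sum_\mu g((XJ)_\mu)$ over the allowed $J$.

Suppose first that $X$ has Gaussian entries of variance $1/C$. For closed $\mathcal H\subset\mathbb R^p$, Gordon's inequality [17] applied to $\min_{J,\,h\in\mathcal H}\max_{|y|=1}y\cdot(XJ-h)$ gives
$$\Pr[XJ\in\mathcal H\text{ for some }|J|^2=C]\le2\Pr[\mathrm{dist}(Z,\mathcal H)\le|Z'|],$$
where $Z\in\mathbb R^p$ and $Z'\in\mathbb R^C$ are independent standard Gaussian vectors. Take $\mathcal H=\{h:p^{-1}\sum_\mu g(h_\mu)\ge g_0+\gamma/2\}$. The empirical law of any $h$ within $|Z'|$ of $Z$ lies within $o(1)$ of $\mathcal W$, so the right side tends to zero. Thus $\mathrm EY\le g_0+\gamma$ for large $C$.

To pass to binary entries, restrict $J$ to a net of the allowed set with mesh $\delta\sqrt C$ and at most $(3/\delta)^C$ points. Replace $Y$ by
$$Y_\theta=\frac1{\theta p}\ln\sum_J\exp\Big[\theta\sum_\mu g((XJ)_\mu)\Big].$$
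For either law of $X$ this changes the mean by $O(\delta+\theta^{-1}\ln(3/\delta))$. The third derivative of $Y_\theta$ in $X_{\mu j}$ is at most $c_\theta\,p^{-1}\langle|J_j|^3\rangle$ in modulus, where the brackets denote the Gibbs average. As $g$ is bounded, changing one entry of $X$ alters this average by at most a constant factor.

Interpolation between the two laws with approximate integration by parts [18] now bounds the difference of the means of $Y_\theta$ by
$$c_\theta\,C^{-3/2}\max_J\sum_j|J_j|^3\le c_\theta\,\eta .$$
Choosing $\delta$, $\theta$ and $\eta$ in that order, we get $\mathrm EY<g_0+2\gamma$ for binary entries.

By the law of large numbers over the sites, the average of $g(h_i^\mu)$ over $i$ and $\mu$ is at most $g_0+2\gamma$ for all allowed couplings. Some pattern therefore has $\int g\,d\rho\le g_0+2\gamma$, which keeps its distribution away from $\rho_R$, and (A) applies. *Hence for $\alpha>\alpha_*$ there are $n_0$, $\eta>0$ and $T_0>0$ with the following property. For large $C$, with probability tending to one as $N\to\infty$, every $T\le T_0$ and every choice of normalized couplings with $|J_{ij}|\le\eta\sqrt C$ leave some pattern whose map has fewer than $n_0$ fixed points in $[a,b]$.*

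## VI. Discussion

We have studied how many retrieval states the overlap map of an extremely-diluted network can possess. The bound assumed in Ref. [7] exists at every positive temperature, but it grows like $T^{-2}$ and is lost at $T=0$. This does not contradict the capacities calculated there.

The sum rule (11) has a simple reading. In the notation of Eq. (2), $M^2/(1-M^2)$ is the signal-to-noise ratio of a state with overlap $M$, and $\beta^2$ is the total that the states of one pattern can share. Equation (18) shows what can be gained by tuning the stabilities: the drift is of order $T^2$ for the Rayleigh distribution, whereas a redistribution of $O(T^2)$ of its mass makes the drift exponentially small in $1/T^2$.

A large number of states is necessarily delicate. By Eq. (9), $n$ fixed points in $[a,b]$ imply $|F_\rho(x)-x|\le3[(B-A)/(B+A)]^n$ throughout that interval. The restoring forces are therefore weak, and it matters that $C\to\infty$ is taken before $T\to0$.

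Several questions remain. We have not determined the number of states at a given finite connectivity, nor the behavior at $\alpha=\alpha_*$. Our distributions may give weight $O(T^4)$ to negative stabilities, and we do not know whether the constant in Eq. (1) is unchanged when all stabilities must be positive. It would also be interesting to know whether fully-connected networks obey a similar sum rule.
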